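# Sharp communication bounds for decentralized composite nonconvex strongly-concave minimax problems with primal, dual and coupling heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex strongly-concave minimax problems over a network, with closed convex regularizers on both variables. Let $L$ be the smoothness constant, $\mu$ the strong concavity modulus, $\kappa=L/\mu$, and $\Delta$ the initial gap. Let $\delta_x,\delta_{xy},\delta_y\le 2L$ measure how much the agents' primal, coupling and dual curvatures differ. We show that communication is governed by
$$\Gamma=\frac{\delta_x}{L}+\frac{\delta_{xy}}{\sqrt{L\mu}}+\min\Big\{\frac{\delta_y}{\mu},\sqrt{\frac{\delta_y}{\mu}}\Big\},$$
which is at most $6\sqrt\kappa$ and can be arbitrarily small. On a graph of diameter $D$, an $\varepsilon$-stationary point can be found in $O(D\Gamma L\Delta/\varepsilon^2)$ rounds plus an additive term logarithmic in $1/\varepsilon$. A lower bound matches the leading term for every triple $(\delta_x,\delta_{xy},\delta_y)$. A gossip version with spectral gap $1-\rho$ has leading term $O\big((1+\Gamma)\ln(2\kappa)L\Delta/(\sqrt{1-\rho}\,\varepsilon^2)\big)$. Both versions have near-optimal gradient complexity, and neither needs the local functions to be concave. We also show that Xu's D-GDMax method can need $\Omega(\varepsilon^{-4})$ iterations, so this exponent is not an artifact of its analysis, as had been conjectured.

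**Keywords:** composite minimax problem, decentralized algorithm, second-order heterogeneity, communication complexity, lower bound.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^{n_1}}\max_{y\in\mathbb R^{n_2}} f(x,y)+g(x)-h(y),\qquad f=\frac1m\sum_{i=1}^m f_i. \tag{1.1}$$
Each $f_i$ is $L$-smooth, $f$ is $\mu$-strongly concave in $y$, and $g,h$ are proper closed convex functions. No convexity in $x$ is assumed, so (1.1) is a composite nonconvex strongly-concave (NCSC) problem.

The $m$ agents are the nodes of a connected undirected graph of diameter $D$. All of them know $g$ and $h$, but only agent $i$ can evaluate $f_i$. In one *round*, every agent exchanges messages with its neighbors. The goal is a near-stationary point of $p+g$, where $p(x)=\max_y\{f(x,y)-h(y)\}$. We ask how many rounds this takes, and which differences between the local functions are responsible for them.

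### 1.1. Existing methods for minimax and heterogeneous problems

The closest work is that of Xu [1], who removes the dual consensus constraint with a multiplier. The resulting method, D-GDMax, finds an $\varepsilon$-stationary point of this *reformulation* in $O(L\kappa(1-\rho)^{-2}\varepsilon^{-2})$ rounds [1, Theorem 3.13], where $1-\rho$ is the spectral gap of the mixing matrix. For the original problem, with network factors omitted, the bound becomes $O(\kappa^2\varepsilon^{-2})$ if $h$ is smooth and $O(\kappa^3\varepsilon^{-4})$ if $h$ has bounded subgradients. Xu conjectures that the latter loss is due to the analysis [1, Remark 3.4].

Mancino-Ball, Khan and Xu [2] extend the reformulation to stochastic problems. They ask whether strong concavity of each $f_i$ can be weakened to strong concavity of $f$. For $g=0$ and an indicator function $h$, DREAM [3] takes $\tilde O(\kappa^2(1-\rho)^{-1/2}\varepsilon^{-2})$ rounds. On a single machine, proximal point methods use $\tilde O(\sqrt\kappa L\Delta/\varepsilon^2)$ gradients [4, 5], and this order is necessary [5, 6].

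In convex minimization, similar local Hessians are known to save communication [7–11]. For strongly-convex strongly-concave problems with one modulus $\mu$ and one similarity constant $\delta$, the corresponding factor is $1+\delta/\mu$ [12, 9]; see also [13]. The gossip method of [12] lets one agent solve a subproblem at a time. Its authors leave open both a method in which all agents work and a treatment of the asymmetry between $x$ and $y$. We need both here.

### 1.2. Contributions

We make three contributions.

*First*, we give a method whose round complexity is proportional to
$$\Gamma=\frac{\delta_x}{L}+\frac{\delta_{xy}}{\sqrt{L\mu}}+\min\Big\{\frac{\delta_y}{\mu},\sqrt{\frac{\delta_y}{\mu}}\Big\}, \tag{1.2}$$
or to $1+\Gamma$ if only gossip is allowed (Theorem 3.10). The three constants are defined in (3.1). They impose no new hypothesis, since $2L$ is always a valid value for each. The result holds for the original problem with arbitrary $g,h$, and only the average $f$ has to be strongly concave. Under the assumptions of [1] it also holds for the reformulation (Corollary 3.11).

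*Second*, we prove that each term of $\Gamma$ is necessary, even with unrestricted messages and any finite amount of local work (Theorem 4.1). The three kinds of heterogeneity thus have different prices. For example, $(\delta_x,\delta_{xy},\delta_y)=(L,\sqrt{L\mu},\mu)$ gives $\Gamma=3$. Replacing the three constants by their maximum would cost a factor of order $\sqrt\kappa$.

*Third*, we show that D-GDMax can take $\Omega(\varepsilon^{-4})$ iterations on the original problem (Appendix B).

**Table 1.** Leading terms for fixed $L$ and initial gap. Here $\kappa_y$ is the condition number of $f_i(x,\cdot)$, and † means that network factors are omitted.

| Method | Regularizers | Stationarity | Rounds | Gradients per agent |
|---|---|---|---|---|
| DREAM [3] | $g=0$, $h$ indicator | original | $\tilde O\big(\frac{\kappa^2}{\sqrt{1-\rho}\,\varepsilon^2}\big)$ | $O(\kappa^2/\varepsilon^2)$ |
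| D-GDMax [1] | convex | reformulation | $O\big(\frac{\kappa}{(1-\rho)^2\varepsilon^2}\big)$ | rounds $\times\,\tilde O(\sqrt{\kappa_y})$ |
| D-GDMax [1] | $h$ smooth | original | $O(\kappa^2/\varepsilon^2)$ † | rounds $\times\,\tilde O(\sqrt{\kappa_y})$ |
| D-GDMax [1] | $h$ Lipschitz | original | $O(\kappa^3/\varepsilon^4)$ † | rounds $\times\,\tilde O(\sqrt{\kappa_y})$ |
| **Ours, gossip** | convex | both | $O\big(\frac{(1+\Gamma)\ln(2\kappa)}{\sqrt{1-\rho}\,\varepsilon^2}\big)$ | $O(\sqrt\kappa\ln^2(2\kappa)/\varepsilon^2)$ |
| **Ours, spanning tree** | convex | both | $O(D\Gamma/\varepsilon^2)$ | $O(\sqrt\kappa\ln^2(2\kappa)/\varepsilon^2)$ |
| **Lower bound, paths** | $g=h=0$ | original | $\Omega(D\Gamma/\varepsilon^2)$ | |

Unlike D-GDMax, our method communicates several times between local solves. All of these rounds are counted. It also uses the projection onto the closure of $\operatorname{dom}g\times\operatorname{dom}h$. For a finite regularizer this projection is the identity, and for an indicator it is the proximal map. We have not optimized numerical constants.

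### 1.3. Notation

We write $z=(x,y)$. A capital letter such as $Z=(X,Y)$ denotes an array whose $i$th row $z_i$ is held by agent $i$. Its mean row is $\bar z$. A vector is identified with the array that repeats it, and $Z_\perp=Z-\bar z$. Arrays carry the *averaged* inner product $\langle A,B\rangle=\frac1m\sum_i\langle a_i,b_i\rangle$, so $\|A\|=\|A\|_F/\sqrt m$. We also use the norm
$$|Z|^2=\|X\|^2+\kappa^{-1}\|Y\|^2,\qquad |Z|\le\|Z\|\le\sqrt\kappa\,|Z|.$$
Let $\mathcal D=\operatorname{dom}g\times\operatorname{dom}h$, let $\Pi$ be the row-wise projection onto its closure, and let $J=\frac1m\mathbf 1\mathbf 1^\top$. The array $\nabla\mathbf f(Z)$ has rows $\nabla f_i(z_i)$. The array $\mathcal S(z)=(\mathcal S_x(z),\mathcal S_y(z))$ has rows
$$\mathcal S_i(z)=\nabla f_i(z)-\nabla f(z),$$
and so has mean zero. From now on, constants in $O(\cdot)$ are universal.

### 1.4. Outline

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes. The appendices contain three deferred proofs and the example for D-GDMax.

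## 2. Decentralized formulations and proposed algorithm

For a mixing matrix $W$, the reformulation of [1] minimizes $P(x,\Lambda)+g(x)$, where
$$P(x,\Lambda)=\max_Y\Big\{\frac1m\sum_{i=1}^m\big(f_i(x,y_i)-h(y_i)\big)-\frac{L}{2\sqrt m}\operatorname{tr}\big(\Lambda^\top(W-I)Y\big)\Big\}. \tag{2.1}$$
When $h$ is nonsmooth, a multiplier with a small gradient can be far from every optimal multiplier. However, all agents share the same regularizers, so $\mathcal S$ evaluated at a solution supplies one particular optimal multiplier. Our method tracks that one.

For a center $c$, define
$$F_{c,i}(x,y)=f_i(x,y)+g(x)-h(y)+\frac\gamma2\|x-c\|^2,\qquad F_c=\frac1m\sum_iF_{c,i}.$$
The parameters are
$$\gamma=200L,\quad \beta=\max\Big\{\mu,\,4\delta_y,\,\frac{\delta_{xy}^2}{L}\Big\},\quad K=\Big\lceil1000\sqrt{\beta/\mu}\Big\rceil,\quad \omega=\frac1{\kappa K^6}. \tag{2.2}$$
Thus $\beta\le8L$, $K=O(1+\Gamma)$ and $\ln(1/\omega)=O(\ln(2\kappa))$.

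**Local solves.** A *residual* of a convex-concave function $\mathcal F$ at $z$ is an element of $\partial_x\mathcal F(z)\times\partial_y(-\mathcal F)(z)$. To *solve $\mathcal F$ from $z^-$* means to find $z\in\mathcal D$ with a residual of norm at most $\omega L\|z-z^-\|$.

**Mixing.** We use a matrix $M$ such that
$$M\mathbf 1=M^\top\mathbf 1=\mathbf 1,\qquad\|M-J\|_2\le\omega. \tag{2.3}$$
There are two implementations, both with messages of $O(n_1+n_2)$ numbers.

- *Gossip.* As in [14], take $M=\mathsf T_R\big(\frac{W+W^\top}{2\rho}\big)/\mathsf T_R(1/\rho)$, where $\mathsf T_R$ is the Chebyshev polynomial of degree $R$. If $\rho=0$, take $M=W$. Since $\|M-J\|_2\le2(1+\sqrt{1-\rho})^{-R}$, one multiplication by $M$ costs $R=O(\ln(2\kappa)/\sqrt{1-\rho})$ rounds.
- *Spanning tree.* Summing up and broadcasting down a breadth-first tree rooted at agent 1 gives $M=J$ in at most $2D$ rounds.

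A *state* is a triple $(C,Z,S)$ of centers, iterates with rows in $\mathcal D$, and corrections with mean zero. Given $S$, the agents estimate $\mathcal S$ at a nearly consensual array $Q$ by
$$\operatorname{cor}(Q)=\nabla\mathbf f(\Pi Q)-M\big(\nabla\mathbf f(\Pi Q)-S\big).$$
This array has mean zero. We denote its two blocks by $\operatorname{cor}_x$ and $\operatorname{cor}_y$.

> **Algorithm 1 (one stage).** Input: a state $(C,Z^0,S)$.
>
> 1. Set $C^+=MC$, $\tilde Z^0=MZ^0$, $\tilde Y^{-1}=\tilde Y^0$ and $G^0=\operatorname{cor}_x(\tilde Z^0)$.
> 2. For $t=1,\dots,K$, with $\theta_t=2/(t+1)$:
>    - Set $\hat Y^t=\tilde Y^{t-1}+\frac{t-2}{t+1}(\tilde Y^{t-1}-\tilde Y^{t-2})$.
>    - Set $U^t=(1-\theta_t)\operatorname{cor}_x(\tilde Z^{t-1})+\theta_tG^{t-1}$ and $V^t=\operatorname{cor}_y(\tilde X^{t-1},\hat Y^t)$.
>    - Each agent obtains $z_i^t$ by solving, from $z_i^{t-1}$, the function
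>    $$F_{c_i^+,i}(x,y)-\langle u_i^t,x\rangle-\langle v_i^t,y\rangle-\tfrac\beta2\|y-\hat y_i^t\|^2.$$
>    - Set $\tilde Z^t=MZ^t$ and $G^t=G^{t-1}-\frac L{\theta_t}(X^t-\tilde X^t)$.
> 3. Return $(C^+,Z^K,\operatorname{cor}(Z^K))$.

> **Algorithm 2.** Input: a common point $z^{\rm in}\in\mathcal D$ and integers $N,T$.
>
> 1. Start from $(C,Z,S)=(x^{\rm in},z^{\rm in},0)$ and run $N$ stages.
> 2. Draw a common $\tau$ uniformly from $\{0,\dots,T-1\}$. For $k=0,\dots,\tau-1$, run one stage and then set $C\leftarrow X$.
> 3. Run $N$ more stages and output $(Z,S)$.

If $\Gamma\le1/200$, even one exchange per proximal step is wasteful. On a spanning tree we then use a **lazy variant** of Algorithm 2, in which agent 1 alone holds a center $c$ and an iterate $z$.

- A stage solves $F_{c,1}-\langle s,\cdot\rangle$ from the current $z$.
- A *refresh* sets $s=\mathcal S_1(z)$ and costs at most $2D$ rounds.
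- A refresh precedes every stage of steps 1 and 3. In step 2 it precedes stage $k$ only if $k$ is a multiple of $H=\min\{T,\lfloor1/(200\Gamma)\rfloor\}$, where $H=T$ if $\Gamma=0$.
- At the end, $O(D)$ further rounds produce the output $(Z,S)=(z,\mathcal S(z))$.

Several ingredients are known. The outer proximal loop follows [4, 5]. Keeping the inner state, so that a fixed contraction per subproblem suffices, appears in [15]. Corrected local subproblems come from DANE [7] and its accelerated variant [11], and the extrapolation of $y$ is that of the accelerated proximal point method [16].

The additional ingredient is the sequence $G^t$. Disagreement in $x$ perturbs the dual update to first order, and $G^t$ makes these perturbations telescope. It is related to the acceleration in a variable conjugate to $x$ used by Kovalev and Gasnikov [17] on one machine.

## 3. Convergence analysis

Let $y(x)$ be the maximizer defining $p(x)$. As usual, $y(\cdot)$ is $\kappa$-Lipschitz and $\nabla p(x)=\nabla_xf(x,y(x))$ is $2\kappa L$-Lipschitz on $\operatorname{dom}g$. Each $F_{c,i}$ is $\sigma$-strongly convex in $x$, where $\sigma=\gamma-L$. Let $z^*(c)=(x^*(c),y^*(c))$ be the unique saddle point of $F_c$. Then $x^*(c)$ minimizes $p+g+\frac\gamma2\|\cdot-c\|^2$, and $y^*(c)=y(x^*(c))$.

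### 3.1. Assumptions

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient on an open set containing $\mathcal D$. For $x\in\operatorname{dom}g$, the average $f(x,\cdot)$ is $\mu$-strongly concave on $\operatorname{dom}h$, with $0<\mu\le L$. Moreover, $(p+g)(x^{\rm in})-\inf(p+g)\le\Delta<\infty$.

**Assumption 2.** The off-diagonal entries of $W$ vanish outside the edges of the graph, $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$, and $\rho=\|W-J\|_2<1$.

Both follow from the assumptions of [1]. Gradients are extended by continuity to the closure of $\mathcal D$.

Fix $\delta_x,\delta_{xy},\delta_y\in[0,2L]$ such that, for all $i$ and all $z,z'\in\mathcal D$,
$$\begin{aligned}\|\mathcal S_{x,i}(z)-\mathcal S_{x,i}(z')\|&\le\delta_x\|x-x'\|+\delta_{xy}\|y-y'\|,\\ \|\mathcal S_{y,i}(z)-\mathcal S_{y,i}(z')\|&\le\delta_{xy}\|x-x'\|+\delta_y\|y-y'\|.\end{aligned} \tag{3.1}$$
For twice differentiable functions, bounds on the three Hessian blocks of $f_i-f$ will do. Since centering an array is an orthogonal projection, we also have
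$$\|\mathcal S(z)-\mathcal S(z')\|\le L\|z-z'\|. \tag{3.2}$$

The *error* of a state is
$$\mathcal E(C,Z,S)=\|C_\perp\|+|Z-z^*|+\frac{\|S-\mathcal S(z^*)\|}{\sqrt\kappa L},\qquad z^*=z^*(\bar c).$$
In the lazy variant, the error is $|z-z^*(c)|$.

**Roadmap of analysis.** We first bound the motion of $z^*(c)$ and derive a gap inequality for agents that disagree. We then show that a stage divides the error by 50. This yields a square-sum bound for the outer loop, from which the complexity results follow.

### 3.2. Preparatory results

**Proposition 3.1.** If $(e_x,e_y)$ is a residual of $F_c$ at $z$, then $L|z-z^*(c)|\le\|e_x\|+\sqrt\kappa\|e_y\|$. Moreover, $|z^*(c')-z^*(c)|\le8\|c'-c\|$.

*Proof.* Write $z^*=z^*(c)$. Strong monotonicity gives
$$\sigma\|x-x^*\|^2+\mu\|y-y^*\|^2\le\langle e_x,x-x^*\rangle+\langle e_y,y-y^*\rangle,$$
which implies the first claim. At $z=z^*(c')$, the pair $(\gamma(c'-c),0)$ is a residual of $F_c$. Hence
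$$|z-z^*|^2\le200\|c'-c\|\,\|x-x^*\|-198\|x-x^*\|^2\le64\|c'-c\|^2.\qquad\square$$

**Lemma 3.2.** For every array $Q$, every vector $q$ and every $z^*\in\mathcal D$,
$$\|\operatorname{cor}(Q)-\mathcal S(\Pi q)\|\le L\|Q-q\|+\omega\big(L\|Q-z^*\|+\|S-\mathcal S(z^*)\|\big).$$

*Proof.* Let $B=\nabla\mathbf f(\Pi Q)$. Since $S$ has mean zero, (2.3) gives $\operatorname{cor}(Q)=B_\perp-(M-J)(B_\perp-S)$. For every vector $q'$ we have $\|B_\perp-\mathcal S(\Pi q')\|\le L\|Q-q'\|$. Apply this with $q'=q$ and with $q'=z^*$. $\square$

**Lemma 3.3.** Let $(a_i,b_i)$ be a residual of $F_{c,i}$ at $z_i\in\mathcal D$, where $b_i$ is understood as an element of $\partial h(y_i)-\nabla_yf_i(z_i)$. Then, for all $(x,y)\in\mathcal D$,
$$\begin{aligned}F_c(\bar x,y)-F_c(x,\bar y)\le{}&\langle A,X-x\rangle-\langle\mathcal S_x(\bar x,y),X_\perp\rangle-\tfrac\sigma2\|X-x\|^2\\&+\langle B,Y-y\rangle+\langle\mathcal S_y(x,\bar y),Y_\perp\rangle,\end{aligned}$$
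provided that every $f_i(x,\cdot)$ is concave.

*Proof.* The two subgradient inequalities at $z_i$ give
$$F_{c,i}(x_i,y)-F_{c,i}(x,y_i)\le\langle a_i,x_i-x\rangle+\langle b_i,y_i-y\rangle-\tfrac\sigma2\|x_i-x\|^2.$$
Linearize the smooth part of $F_{c,i}(\cdot,y)$ at $\bar x$ and that of $F_{c,i}(x,\cdot)$ at $\bar y$. Apply Jensen's inequality to $g$ and $h$. The gradient components common to all agents are orthogonal to $X_\perp$ and $Y_\perp$, so
$$\frac1m\sum_iF_{c,i}(x_i,y)\ge F_c(\bar x,y)+\langle\mathcal S_x(\bar x,y),X_\perp\rangle,$$
$$\frac1m\sum_iF_{c,i}(x,y_i)\le F_c(x,\bar y)+\langle\mathcal S_y(x,\bar y),Y_\perp\rangle.$$
Combining the three inequalities proves the claim. $\square$

Lemma 3.3 needs local concavity, which holds in the setting of [1]. **In Section 3.3 we therefore analyze Algorithm 1 for concave $f_i(x,\cdot)$.** This covers the gossip bound in Table 1. For nonconcave local functions, Lemma 3.6 supplies a replacement stage on a spanning tree. Its gossip counterpart, given after Theorem 3.10, floods messages and has $D$ in place of the spectral factor.

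### 3.3. Convergence rate results

Fix one call of Algorithm 1. Write $c=\bar c$, $z^*=z^*(c)$ and $F=F_c$, and let
$$\mathcal R=\max\Big\{\|C_\perp\|,\ \frac{\|S-\mathcal S(z^*)\|}L,\ \max_{0\le t\le K}\|Z^t-z^*\|\Big\}.$$
From the actual iterates, with $\bar y^{-1}=\bar y^0$, define the quantities that exact averaging would produce:
$$w^t=\bar y^{t-1}+\tfrac{t-2}{t+1}(\bar y^{t-1}-\bar y^{t-2}),\qquad G_\circ^0=\mathcal S_x(\bar z^0),\qquad G_\circ^t=G_\circ^{t-1}-\tfrac L{\theta_t}X_\perp^t,$$
$$U_\circ^t=(1-\theta_t)\mathcal S_x(\bar z^{t-1})+\theta_tG_\circ^{t-1},\qquad V_\circ^t=\mathcal S_y\big(\Pi(\bar x^{t-1},w^t)\big).$$
The arrays $U_\circ^t$ and $V_\circ^t$ have mean zero.

The next two results hold for any $\gamma\in[20L,200L]$ and any $\beta$ between its value in (2.2) and $8L$, with $K$ and $\omega$ computed from that $\beta$. We use this freedom for the local solver. The following lemma is proved in Appendix A.1.

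**Lemma 3.4.** For $1\le t\le K$, there are residuals $(a_i^t,b_i^t)$ of $F_{c,i}$ at $z_i^t$ such that
$$A^t=U_\circ^t+E_x^t,\qquad B^t=-V_\circ^t-\beta(Y^t-w^t)+E_y^t,\qquad\|E_x^t\|+\|E_y^t\|\le2K\omega L\mathcal R.$$

**Theorem 3.5 (one stage).** If every $f_i(x,\cdot)$ is concave, Algorithm 1 preserves $\bar c$ and reduces the error by a factor of at least 50.

*Proof.* The mean center is preserved by (2.3). Let $\mathcal E$ be the input error, and define
$$\hat x^t=\arg\min_xF(x,\bar y^t),\qquad\pi_t=F(z^*)-F(\hat x^t,\bar y^t),$$
$$s_t=\|\bar x^t-\bar x^{t-1}\|,\qquad n_t=\|\bar x^t-\hat x^{t-1}\|,\qquad o_t=\|\bar x^t-x^*\|.$$
Set $q^0=\bar y^0$ and $q^t=\bar y^{t-1}+(\bar y^t-\bar y^{t-1})/\theta_t$. We use the potentials
$$\mathcal H_t=\pi_t+8L\|X^t-\hat x^t\|^2+\tfrac\beta4\|Y_\perp^t\|^2,\qquad\Psi_t=\tfrac\beta2\|q^t-y^*\|^2+\tfrac1{2L}\|G_\circ^t-\mathcal S_x(z^*)\|^2.$$
Adding and subtracting $F(x^*,\bar y^t)$ shows that $\pi_t\ge\frac\mu2\|\bar y^t-y^*\|^2+\frac\sigma2\|\hat x^t-x^*\|^2$. Since $\sigma\ge19L$ and $\beta\ge\mu$,
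$$\mathcal H_t\ge\tfrac L4|Z^t-z^*|^2. \tag{3.3}$$

*Step 1: one iteration.* Write $\theta=\theta_t$ and $y^\theta=(1-\theta)\bar y^{t-1}+\theta y^*$. Apply Lemma 3.3 to $Z^t$ with $x=\hat x^t$, once with $y=\bar y^{t-1}$ and weight $1-\theta$, and once with $y=y^*$ and weight $\theta$. By strong convexity in $x$, the combined left side is at least
$$\pi_t-(1-\theta)\pi_{t-1}+\tfrac\sigma2\big((1-\theta)n_t^2+\theta o_t^2\big).$$
By Lemma 3.4, the right side equals $I_x+I_y+I_e-\frac\sigma2\|X^t-\hat x^t\|^2$, where
$$\begin{aligned}I_x&=\big\langle U_\circ^t-(1-\theta)\mathcal S_x(\bar x^t,\bar y^{t-1})-\theta\mathcal S_x(\bar x^t,y^*),\,X_\perp^t\big\rangle,\\ I_y&=\big\langle\mathcal S_y(\hat x^t,\bar y^t)-V_\circ^t,\,Y_\perp^t\big\rangle-\beta\|Y_\perp^t\|^2-\beta\langle\bar y^t-w^t,\bar y^t-y^\theta\rangle,\\ I_e&=\langle E_x^t,X^t-\hat x^t\rangle+\langle E_y^t,Y^t-y^\theta\rangle.\end{aligned}$$

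For $I_x$, the definition of $U_\circ^t$ and (3.2) give
$$I_x\le\theta\langle G_\circ^{t-1}-\mathcal S_x(z^*),X_\perp^t\rangle+L\big((1-\theta)s_t+\theta o_t\big)\|X_\perp^t\|.$$
By the recursion for $G_\circ^t$, the first term equals
$$\tfrac{\theta^2}{2L}\big(\|G_\circ^{t-1}-\mathcal S_x(z^*)\|^2-\|G_\circ^t-\mathcal S_x(z^*)\|^2\big)+\tfrac L2\|X_\perp^t\|^2.$$
The second term is at most $L(1-\theta)s_t^2+L\theta o_t^2+\frac L2\|X_\perp^t\|^2$.

For $I_y$, use (3.1) with $\delta_{xy}\le\sqrt{L\beta}$ and $\delta_y\le\beta/4$. The projection leaves $\bar x^{t-1}$ fixed and does not increase the distance from $w^t$ to $\bar y^t$. So the first term of $I_y$ is at most
$$\begin{aligned}&\Big(\sqrt{L\beta}\,\big(\|\hat x^t-\bar x^t\|+s_t\big)+\tfrac\beta4\|\bar y^t-w^t\|\Big)\|Y_\perp^t\|\\&\qquad\le L\|\hat x^t-\bar x^t\|^2+Ls_t^2+\tfrac\beta8\|\bar y^t-w^t\|^2+\tfrac{5\beta}8\|Y_\perp^t\|^2.\end{aligned}$$
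The definitions give $w^t-y^\theta=\theta(q^{t-1}-y^*)$ and $\bar y^t-y^\theta=\theta(q^t-y^*)$. Hence the last term of $I_y$ equals
$$\tfrac{\beta\theta^2}2\big(\|q^{t-1}-y^*\|^2-\|q^t-y^*\|^2\big)-\tfrac\beta2\|\bar y^t-w^t\|^2.$$

For $I_e$, note that $\|\hat x^t-x^*\|\le\frac L\sigma\|\bar y^t-y^*\|\le\mathcal R$. Both $\|X^t-\hat x^t\|$ and $\|Y^t-y^\theta\|$ are therefore at most $2\mathcal R$, and $I_e\le\xi:=4K\omega L\mathcal R^2$.

Collect these bounds, using $\|X^t-\hat x^t\|^2=\|X_\perp^t\|^2+\|\bar x^t-\hat x^t\|^2$ and $\frac\sigma2-L\ge8L$. The result is
$$\mathcal H_t+\theta^2\Psi_t\le(1-\theta)\pi_{t-1}+\theta^2\Psi_{t-1}+L(2-\theta)s_t^2-8L\big((1-\theta)n_t^2+\theta o_t^2\big)+\xi. \tag{3.4}$$

*Step 2: telescoping.* For $t\ge2$ we have $2-\theta\le4(1-\theta)$ and $s_t^2\le2n_t^2+2\|X^{t-1}-\hat x^{t-1}\|^2$. Thus (3.4) yields
$$\mathcal H_t+\theta_t^2\Psi_t\le(1-\theta_t)\mathcal H_{t-1}+\theta_t^2\Psi_{t-1}+\xi.$$
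For $t=1$ we have $\theta=1$ and $s_1^2\le2o_1^2+2o_0^2$, so $\mathcal H_1+\Psi_1\le\Psi_0+2Lo_0^2+\xi$. By (3.1) and (3.2),
$$\Psi_0+2Lo_0^2\le3Lo_0^2+\tfrac32\beta\|\bar y^0-y^*\|^2\le3L\tfrac\beta\mu\mathcal E^2.$$
Divide the recursion by $\theta_t^2$, use $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$, and sum. With (3.3) this gives
$$|Z^t-z^*|^2\le12\tfrac\beta\mu\theta_t^2\mathcal E^2+16K^2\omega\mathcal R^2,\qquad1\le t\le K. \tag{3.5}$$

*Step 3: eliminating $\mathcal R$.* The input quantities in $\mathcal R$ are at most $\sqrt\kappa\,\mathcal E$. So (3.5) implies $\mathcal R^2\le12\kappa\frac\beta\mu\mathcal E^2+16K^{-4}\mathcal R^2$, and hence $\mathcal R^2\le24\kappa\frac\beta\mu\mathcal E^2$. Substituting this at $t=K$ gives
$$|Z^K-z^*|^2\le\tfrac\beta\mu\big(48K^{-2}+384K^{-4}\big)\mathcal E^2\le(0.007\,\mathcal E)^2.$$
Finally, apply Lemma 3.2 with $Q=Z^K$ and $q=z^*$, and use $\|C_\perp^+\|\le\omega\mathcal E$. The output error is at most $(2+\omega)\,0.007\,\mathcal E+2\omega\mathcal E\le\mathcal E/50$. $\square$

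On a spanning tree we can dispense with local concavity. For $\Gamma>1/200$, let agent 1 alone hold $(c,z^0)$, as in the lazy variant, and run the following **root stage**. Set $y^{-1}=y^0$. For $t=1,\dots,K$, compute
$$w^t=y^{t-1}+\tfrac{t-2}{t+1}(y^{t-1}-y^{t-2}),\qquad s^t=\mathcal S_1\big(\Pi(x^{t-1},w^t)\big),$$
and obtain $z^t$ by solving $F_{c,1}(z)-\langle s^t,z\rangle-\frac\beta2\|y-w^t\|^2$ from $z^{t-1}$. The stage returns $z^K$ and costs at most $2DK$ rounds. The error and the final output are defined as in the lazy variant.

For the analysis, let step 2 of Algorithm 2 run for all $k<T$. Let $c^{(k)}$ be the mean center in stage $k$, and let $\mathcal E_k$ and $\mathcal E_k^+$ be the errors just before and just after that stage. Put $r_k=\|c^{(k)}-x^*(c^{(k)})\|$. For these sequences, $\|\cdot\|_{\ell_2}$ is the Euclidean norm over $0\le k<T$.

**Lemma 3.6.** The following hold without local concavity.

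1. A root stage reduces the error by a factor of at least 50.
2. In the lazy variant, so does every stage that directly follows a refresh. Moreover, $\|\mathcal E^+\|_{\ell_2}\le\|\mathcal E\|_{\ell_2}/50$.

*Proof.* (1) Use the notation of the preceding proof for the single sequence $z^t$, and put $u_t=\|y^t-w^t\|$ and $\mathcal R=\max_{0\le t\le K}\|z^t-z^*\|$. Since $\nabla f=\nabla f_1-\mathcal S_1$, the function $F_c$ has at $z^t$ a residual
$$\big(a+e_x,\ -\beta(y^t-w^t)+b+e_y\big),$$
where $\|e_x\|,\|e_y\|\le2\omega L\mathcal R$ and, by (3.1),
$$\|a\|\le2Ls_t+\sqrt{L\beta}\,u_t,\qquad\|b\|\le\sqrt{L\beta}\,s_t+\tfrac\beta4u_t.$$
The vector $b$ is known to agent 1 after one more query of $\mathcal S_1(z^t)$, and we feed it back into the extrapolation. Precisely, the root stage is run with $q^0=y^0$ and
$$w^t=(1-\theta_t)y^{t-1}+\theta_tq^{t-1},\qquad q^t=q^{t-1}+\frac{y^t-w^t-b/\beta}{\theta_t}. \tag{3.6}$$
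This is the correction of Monteiro and Svaiter [18]. It reduces to the formula for $w^t$ above when $b=0$, and it at most doubles the number of rounds.

Apply Lemma 3.3 with one agent and the function $f$, using the same two weights as before. The right side is
$$\langle a,x^t-\hat x^t\rangle+\langle-\beta(y^t-w^t)+b,\,y^t-y^\theta\rangle-\tfrac\sigma2\|x^t-\hat x^t\|^2+I_e,\qquad I_e\le\xi.$$
By (3.6), the second inner product equals
$$\tfrac{\beta\theta^2}2\big(\|q^{t-1}-y^*\|^2-\|q^t-y^*\|^2\big)-\tfrac\beta2u_t^2+\tfrac{\|b\|^2}{2\beta}.$$
Here $\frac{\|b\|^2}{2\beta}\le Ls_t^2+\frac\beta{16}u_t^2$. The first inner product is at most
$$2L\|x^t-\hat x^t\|^2+\tfrac{\|a\|^2}{8L}\le2L\|x^t-\hat x^t\|^2+Ls_t^2+\tfrac\beta4u_t^2.$$
Now $\sigma=199L$. With $\mathcal H_t=\pi_t+12L\|x^t-\hat x^t\|^2$ and $\Psi_t=\frac\beta2\|q^t-y^*\|^2$, we obtain
$$\mathcal H_t+\theta^2\Psi_t\le(1-\theta)\pi_{t-1}+\theta^2\Psi_{t-1}+2Ls_t^2-12L\big((1-\theta)n_t^2+\theta o_t^2\big)+\xi.$$
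For $t\ge2$ we have $2\le6(1-\theta)$, which gives the recursion of Step 2. For $t=1$ the initial term is $\Psi_0+4Lo_0^2\le4L\frac\beta\mu|z^0-z^*|^2$. So (3.5) holds with 16 in place of 12, and Step 3 gives $|z^K-z^*|\le0.009\,|z^0-z^*|$.

(2) Here $\Gamma\le1/200$, so the last term of (1.2) is $\delta_y/\mu$. Let stage $k$ map $z^{(k)}$ to $z^{(k+1)}$, put $d_k=|z^{(k+1)}-z^{(k)}|$, and let $k_0\le k$ be the index of the latest refresh. A residual of the local problem becomes a residual of $F_{c^{(k)}}$ after adding, with suitable signs, the blocks of $\mathcal S_1(z^{(k+1)})-\mathcal S_1(z^{(k_0)})$. Proposition 3.1 and (3.1) give
$$\mathcal E_k^+\le\frac{\delta_x+2\sqrt\kappa\,\delta_{xy}+\kappa\delta_y}L\,|z^{(k+1)}-z^{(k_0)}|+2\kappa\omega d_k\le2\Gamma\sum_{j=k_0}^kd_j+2\kappa\omega d_k.$$
The sum has at most $H$ terms, and $d_k\le\mathcal E_k+\mathcal E_k^+$. Therefore
$$\|\mathcal E^+\|_{\ell_2}\le(2\Gamma H+2\kappa\omega)\|d\|_{\ell_2}\le\tfrac1{51}\big(\|\mathcal E\|_{\ell_2}+\|\mathcal E^+\|_{\ell_2}\big).$$
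This is the second assertion. The first is the same calculation for one stage with $k=k_0$. $\square$

**Theorem 3.7.** In each of the three variants (Algorithm 1 with concave $f_i(x,\cdot)$, root stages with (3.6), or lazy stages),
$$\|r\|_{\ell_2}+\|\mathcal E\|_{\ell_2}=O\big(\sqrt{\Delta/L}+\mathcal E_0\big).$$

*Proof.* In all cases $50\|\mathcal E^+\|_{\ell_2}\le\|\mathcal E\|_{\ell_2}$ and $\|c^{(k+1)}-x^*(c^{(k)})\|\le\mathcal E_k^+$. After the update $C\leftarrow X$, the disagreement of the centers is at most $\mathcal E_k^+$. Proposition 3.1 and (3.2) then give
$$\mathcal E_{k+1}\le2\mathcal E_k^++16\|c^{(k+1)}-c^{(k)}\|\le18\mathcal E_k^++16r_k.$$
Consequently,
$$\|\mathcal E\|_{\ell_2}\le\mathcal E_0+18\|\mathcal E^+\|_{\ell_2}+16\|r\|_{\ell_2},\qquad\|\mathcal E^+\|_{\ell_2}\le\tfrac1{32}\mathcal E_0+\tfrac12\|r\|_{\ell_2}. \tag{3.7}$$
Let $\psi(c)=\min_x\{(p+g)(x)+\frac\gamma2\|x-c\|^2\}$. Testing with $x^*(c^{(k)})$ shows that
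$$\psi(c^{(k+1)})\le\psi(c^{(k)})-\tfrac\gamma2r_k^2+\tfrac\gamma2(\mathcal E_k^+)^2.$$
Since $c^{(0)}=x^{\rm in}$ and $\psi(x^{\rm in})-\inf\psi\le\Delta$, summation gives $\|r\|_{\ell_2}\le\sqrt{2\Delta/\gamma}+\|\mathcal E^+\|_{\ell_2}$. Combine this with (3.7). $\square$

### 3.4. Complexity results

We use the stationarity notions of [1]. Fix any $\eta\in(0,1/L]$, for example the primal stepsize of D-GDMax, and put
$$\mathcal M(x,q)=\eta^{-1}\|x-\operatorname{prox}_{\eta g}(x-\eta q)\|.$$

**Definition 3.8.** An array $X$ is *$\varepsilon$-stationary for (1.1)* if $\mathcal M(\bar x,\nabla p(\bar x))$ and $L\|X_\perp\|$ are at most $\varepsilon$. A pair $(X,\Lambda)$ is *$\varepsilon$-stationary for the reformulation* if $\mathcal M(\bar x,\nabla_xP(\bar x,\Lambda))$, $L\|X_\perp\|$ and $\|\nabla_\Lambda P(\bar x,\Lambda)\|_F$ are at most $\varepsilon$. "In expectation" means that the expectation of each quantity is at most $\varepsilon$.

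The next lemma bounds the local work. Its proof is in Appendix A.2.

**Lemma 3.9.** Let $\varphi$ be $10L$-smooth and $\mu'$-strongly concave in $y$, with $\mu/2\le\mu'\le10L$. One agent can solve $\varphi+g-h+100L\|x-c\|^2$ from any $z^-\in\mathcal D$ using $O(\sqrt{L/\mu'}\,\ln^2(2\kappa))$ gradients, proximal maps and projections.

Apart from $\Delta$, the initialization enters only through a logarithm. Define
$$\Delta_0=\mu\|y^{\rm in}-y(x^{\rm in})\|^2+\frac{\|\mathcal S(z^{\rm in})\|^2}{\kappa L},\qquad N=\Big\lceil\ln\Big(\frac{2\kappa}{L\eta}+\frac{L\Delta_0}{\varepsilon^2}\Big)\Big\rceil.$$
Any upper bound on $\Delta_0$ may be used in its place.

**Theorem 3.10 (main result).** Let Assumptions 1 and 2 hold, and let $T=\lceil C_0(1+L\Delta/\varepsilon^2)\rceil$ for a sufficiently large universal constant $C_0$. In both cases below, Algorithm 2 outputs an $X$ that is $\varepsilon$-stationary for (1.1) in expectation.

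1. *Gossip.* If every $f_i(x,\cdot)$ is concave and the stages are those of Algorithm 1, the number of rounds is
$$O\left(\frac{(1+\Gamma)\ln(2\kappa)}{\sqrt{1-\rho}}\Big(\frac{L\Delta}{\varepsilon^2}+N\Big)\right).$$
2. *Spanning tree.* With root stages for $\Gamma>1/200$ and lazy stages otherwise, no local concavity is needed, and the number of rounds is
$$O\left(D\Big(\frac{\Gamma L\Delta}{\varepsilon^2}+(1+\Gamma)N\Big)\right).$$

In both cases, each agent evaluates $O\big(\sqrt\kappa\,\ln^2(2\kappa)\,(L\Delta/\varepsilon^2+N)\big)$ gradients, proximal maps and projections.

*Proof.* *Initialization.* Let $c=x^{\rm in}$, $z^*=z^*(c)$ and $z'=(c,y(c))$. Adding and subtracting $F_c(c,y^*)$ gives
$$\Delta\ge F_c(z')-F_c(z^*)\ge\tfrac L2|z'-z^*|^2.$$
With (3.2), the initial error is therefore $O(\sqrt{(\Delta+\Delta_0)/L})$. After step 1, $L\mathcal E_0=O(\sqrt{L\Delta}+\varepsilon)$. Theorem 3.7 yields
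$$L\big(\|r\|_{\ell_2}+\|\mathcal E\|_{\ell_2}\big)=O(\sqrt{L\Delta}+\varepsilon). \tag{3.8}$$
By the Cauchy–Schwarz inequality, a large enough $C_0$ ensures
$$\mathbb E[\gamma r_\tau+4L\mathcal E_\tau]\le\varepsilon/2. \tag{3.9}$$

*Stationarity.* Now let $z^*=z^*(c^{(\tau)})$. After step 3,
$$\mathcal E_{\rm out}:=|Z-z^*|+\frac{\|S-\mathcal S(z^*)\|}{\sqrt\kappa L}\le2\cdot50^{-N}\mathcal E_\tau\le\frac{L\eta}{\kappa^2}\,\mathcal E_\tau. \tag{3.10}$$
Optimality gives $x^*=\operatorname{prox}_{\eta g}\big(x^*-\eta\nabla p(x^*)-\eta\gamma(x^*-c^{(\tau)})\big)$. By nonexpansiveness, for every vector $q$,
$$\mathcal M(\bar x,q)\le\gamma r_\tau+\tfrac2\eta\|\bar x-x^*\|+\|q-\nabla p(x^*)\|. \tag{3.11}$$
For $q=\nabla p(\bar x)$, the right side is at most $\gamma r_\tau+4L\mathcal E_\tau$. Also $L\|X_\perp\|\le L\mathcal E_\tau$. So (3.9) proves stationarity.

*Rounds.* There are at most $T+2N$ stages. Algorithm 1 makes $O(K)=O(1+\Gamma)$ multiplications by $M$, which gives part 1. A root stage takes $O(DK)$ rounds, which gives part 2 for $\Gamma>1/200$. The lazy variant makes $O(\Gamma T+N)$ refreshes, which gives the remaining case.

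*Gradients.* By (3.1), $f_i(x,\cdot)-\frac{\delta_y}2\|\cdot\|^2$ is $\mu$-strongly concave. Thus Lemma 3.9 applies with $\mu'=\beta/2$ to the $K$ local problems of Algorithm 1 or of a root stage. It applies with $\mu'=\mu/2$ to the one problem of a lazy stage. Each stage therefore costs $O(\sqrt\kappa\ln^2(2\kappa))$ evaluations. $\square$

**Remark 3.1.**

- In the worst case, $\Gamma\le6\sqrt\kappa$. Part 1 then replaces the factor $\kappa(1-\rho)^{-2}$ of [1] by $\sqrt\kappa\ln(2\kappa)(1-\rho)^{-1/2}$.
- In the robust regression model of [1], the local functions share their dual curvature, so $\delta_y=0$.
- Algorithm 1 uses only (2.3), and $M$ may change between calls. It therefore also runs on directed, time-varying networks whose mixing matrices satisfy Assumption 2 with a common bound $\rho$. Products of consecutive mixing matrices then give part 1 with $1-\rho$ in place of $\sqrt{1-\rho}$.
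- Part 2 needs no routing tree if long messages are allowed: the query point and the local gradients can be flooded in $2D$ rounds. This is the tree-free form of the method for nonconcave local functions. Here $D=O(\ln(2m)/\sqrt{1-\rho})$, because $\|M-J\|_2<1/m$ forces all entries of the Chebyshev matrix to be positive. We prove the $m$-free bound of part 1 only for concave local functions.

### 3.5. Stationarity for the reformulation

**Corollary 3.11.** Suppose that every $f_i(x,\cdot)$ is $\mu$-strongly concave, as in [1]. After Algorithm 2, a further $O((N+\ln T)/(1-\rho))$ rounds produce $\Lambda$ such that $(X,\Lambda)$ is $\varepsilon$-stationary for the reformulation in expectation.

*Proof.* Let $S_y$ be the dual block of the output correction, and set
$$\Lambda=-\frac2{L\sqrt m}\sum_{j<k}(W^\top)^jS_y.$$
Then $S':=\frac{L\sqrt m}2(W-I)^\top\Lambda=S_y-(W^\top)^kS_y$. Since $S_y$ has mean zero, $\|S'-S_y\|\le\rho^k\|S_y\|$.

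By (3.8), the centers travel a total distance $O(T\varepsilon/L)$. Proposition 3.1, (3.2) and (3.10) then give $\|S_y\|=O\big(\sqrt\kappa(\sqrt{L\Delta_0}+T\varepsilon)\big)$. Hence some $k=O((N+\ln T)/(1-\rho))$ ensures $\kappa\rho^k\|S_y\|\le\varepsilon/2$.

Let $Y^\Lambda$ attain the maximum in $P(\bar x,\Lambda)$, and let $z^*=z^*(c^{(\tau)})$. The $i$th row of $Y^\Lambda$ maximizes $f_i(\bar x,\cdot)-h-\langle s_i',\cdot\rangle$. The point $y^*$ maximizes $f_i(x^*,\cdot)-h-\langle\mathcal S_{y,i}(z^*),\cdot\rangle$, because $\nabla_yf(z^*)\in\partial h(y^*)$. Strong concavity and (3.10) give
$$L\|Y^\Lambda-y^*\|\le\kappa L\|\bar x-x^*\|+\kappa\|S'-\mathcal S_y(z^*)\|\le\kappa^{3/2}L\mathcal E_{\rm out}+\tfrac\varepsilon2\le L\mathcal E_\tau+\tfrac\varepsilon2.$$
By Danskin's formula and $\|W-I\|_2\le2$,
$$\|\nabla_\Lambda P(\bar x,\Lambda)\|_F\le L\|Y^\Lambda-y^*\|,\qquad\|\nabla_xP(\bar x,\Lambda)-\nabla p(x^*)\|\le L\|\bar x-x^*\|+L\|Y^\Lambda-y^*\|.$$
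The claim follows from (3.9)–(3.11). $\square$

## 4. Lower complexity bounds

A *protocol* is a deterministic procedure, defined in every dimension, that alternates local periods with rounds. In a period, each agent queries $(f_i,\nabla f_i)$ at up to $n_q$ arbitrary, adaptively chosen points. In a round, it sends arbitrary messages to its neighbors. At the end, it outputs up to $n_q$ points. The budget $n_q$ may be any finite number that does not depend on the dimension. A random choice with finitely many outcomes, such as $\tau$, is covered by running all outcomes side by side.

**Theorem 4.1.** There is a universal $c_1>0$ with the following property. Let $\kappa\ge2$, let $\delta_x,\delta_{xy},\delta_y\in[0,2L]$, and let $0<\varepsilon^2\le c_1\min\{1,\Gamma\}L\Delta$. Suppose that the graph has node sets $\mathcal A_0,\mathcal A_1$, each of size at least $m/4$, at distance $d\ge1$. For every protocol using at most
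$$c_1\,d\,\Gamma L\Delta/\varepsilon^2$$
rounds, there is an instance on which $\|\nabla p(x)\|>\varepsilon$ for every $x$ in the span of the outputs. The instance satisfies Assumption 1 and (3.1), with $g=h=0$, $z^{\rm in}=0$ and $\Delta_0=0$. Each $f_i(x,\cdot)$ is $\mu$-strongly concave, and $p$ attains its minimum.

We use a nonconvex chain and a resisting oracle in the manner of [19], and split the chain between distant agents as in [8, 14]. The dependence on the three constants comes from the following links, which are constructed in Appendix A.3. The link for $\delta_y$ adapts the dual path of [5, 6].

**Lemma 4.2.** Fix $c_0\in(0,1)$. Let $\delta$ be the constant appearing in a largest term of (1.2), and put $\nu=c_0\delta$. There are $n\ge1$, $\lambda\in(0,2c_0L]$ and a quadratic form
$$q=-\tfrac\mu2\|y\|^2+q_0+q_1+\dots+q_n$$
in primal variables $(a,\xi,a')$ and dual variables $y$, where $a,a'$ are scalars, with the following properties.

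1. The variables can be ordered from $a$ to $a'$ so that all Hessians are tridiagonal. The *private terms* $q_1,\dots,q_n$ involve $n$ distinct consecutive pairs, none of which is coupled by $q_0$.
2. The form $q_0$ is affine in $y$ and has coefficients $O(\sqrt{c_0}L)$. Each private term is concave in $y$. Its Hessian lies in the block associated with $\delta$, with entries at most $\nu$ in absolute value.
3. The function $Q=\max_yq$ is nonnegative, and for $a=a'$ it vanishes at some $\xi$. There are fixed vectors $e=(1,*,0)$ and $e'=(0,*,1)$ of norm at most $\sqrt2$ such that $\langle\nabla Q,e\rangle=-\langle\nabla Q,e'\rangle=\lambda(a-a')$.
4. For some $c'>0$ depending only on $c_0$, we have $n\lambda\ge c'\Gamma L$ and $\lambda\ge c'\min\{1,\Gamma\}L$.

*Proof of Theorem 4.1.* *The instance.* Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Put
$$\zeta(u,v)=-\chi(u)\,\chi\big(\tfrac{v+2}6\big)+\tfrac12\min\{v,0\}^2.$$
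This function has a Lipschitz gradient and nonpositive partial derivatives. It satisfies $\nabla\zeta(0,0)=0$ and $\zeta\ge-1$, with equality when $u\ge1$ and $v\ge4$. Considering $v\le-1$ and $-1\le v\le2$ separately gives
$$\partial_2\zeta(u,v)\le-\tfrac18\qquad\text{if }u\ge1,\ v\le2. \tag{4.1}$$

Set $s=32\varepsilon/\lambda$ and $n_b=\lfloor\Delta/(\lambda s^2)\rfloor$. By property 4, $n_b\ge2$ when $c_1$ is small enough. Take copies $q^{(j)}$ of the link in separate variables, and define
$$f=\sum_{j=1}^{n_b}\Big[\lambda s^2\zeta\big(a'_{j-1}/s,\,a_j/s\big)+q^{(j)}\Big],\qquad a_0':=s.$$
Number the $n_bn$ private terms along the chain. In $f_i$, give the $k$th private term weight $m/|\mathcal A_{k\bmod2}|\le4$ if $i\in\mathcal A_{k\bmod2}$, and weight zero otherwise. All other terms are common to the agents.

The $f_i$ average to $f$ and are $\mu$-strongly concave. They are $(\mu+O(\sqrt{c_0}L))$-smooth, and $f_i-f$ has only one nonzero Hessian block, of norm $O(c_0\delta)$. Since $\mu\le L/2$, a small universal $c_0$ gives $L$-smoothness and (3.1). Moreover, $p(0)\le0$, the minimum $-n_b\lambda s^2\ge-\Delta$ is attained, and $\Delta_0=0$.

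*A small gradient forces $a'_{n_b}\ne0$.* Suppose that $\|\nabla p\|\le\varepsilon$, and write $\alpha_j=a_j/s$ and $\alpha_j'=a_j'/s$. Differentiate along $e$ and $e'$ in copy $j$ and divide by $\lambda s$. Both numbers
$$\alpha_j-\alpha_j'+\partial_2\zeta(\alpha'_{j-1},\alpha_j),\qquad\alpha_j'-\alpha_j+\partial_1\zeta(\alpha_j',\alpha_{j+1})$$
then exceed $-1/16$. The last term is absent for $j=n_b$. Since $\partial_1\zeta\le0$, it follows that $\alpha_j'>\alpha_j-1/16$ and $\partial_2\zeta(\alpha'_{j-1},\alpha_j)>-1/8$. By (4.1), $\alpha'_{j-1}\ge1$ implies $\alpha_j>2$, and hence $\alpha_j'\ge1$. Induction from $\alpha_0'=1$ gives $\alpha'_{n_b}\ge1$.

*Ordering the queries.* Suppose that the protocol uses $R<d(n_bn-1)$ rounds. Give a query made by agent $i$ after $t$ rounds the *level*
$$\max\big(\{0\}\cup\{k\ge1:(k-1)d+\operatorname{dist}(i,\mathcal A_{k\bmod2})\le t\}\big).$$
By the triangle inequality, a query can depend only on answers of the same or a lower level. We may therefore simulate the queries sequentially, ordered by level, then period, then agent, then position within the period. No query of level $k$ is made by an agent in $\mathcal A_{(k+1)\bmod2}$, since that query would also qualify for level $k+1$. All levels are at most $n_bn-1$.

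*The resisting oracle.* In a sufficiently large dimension, present the functions
$$f_i(U^\top x,V^\top y)-\tfrac\mu2\|(I-VV^\top)y\|^2,$$
where $U$ and $V$ have orthonormal columns. This preserves all the properties above, and the primal function becomes $p(U^\top x)$.

Choose the columns one at a time in chain order, each orthogonal to all queries made so far. If $l$ columns have been chosen, all later coordinates of the current query are zero. Its answer then involves at most the first $l+1$ columns. It involves only the first $l$ if the pair $(l,l+1)$ carries a private term that the querying agent does not own. In that case we choose no new column, and otherwise we choose column $l+1$.

By induction on $k$, private pair $k+1$ is not crossed at levels up to $k$. In particular, the column of $a'_{n_b}$ has not been chosen when the protocol ends. Choose the remaining columns orthogonal to all queries and outputs. Every $x$ in the span of the outputs then has $a'_{n_b}=0$, so its gradient has norm greater than $\varepsilon$. Finally,
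$$n_bn-1\ge\frac{n_bn}2\ge\frac{n\lambda\Delta}{4096\,\varepsilon^2},$$
and property 4 completes the proof. $\square$

**Remark 4.1.** On paths, rings and complete graphs one can take $d=\Omega(D)$. The leading term in Theorem 3.10(2) is then optimal up to a universal constant. On a path with Laplacian $\mathcal L$ and $W=I-\mathcal L/4$, we have $1-\rho=\sin^2\frac\pi{2m}$, and we can take $d\ge m/4\ge1/(4\sqrt{1-\rho})$. So for $\Gamma\ge1$, the leading gossip term is optimal up to the factor $\ln(2\kappa)$. By [5, 6], the leading gradient term is worst-case optimal up to $\ln^2(2\kappa)$.

## 5. Conclusions

We have determined how primal, coupling and dual heterogeneity each contribute to the communication cost of composite NCSC problems. The bounds hold for arbitrary closed convex regularizers and come with near-optimal local work. Three questions remain for pure gossip with short messages: whether the factor $\ln(2\kappa)$ can be removed, whether $1+\Gamma$ can be replaced by $\Gamma$, and whether the same bound holds without local concavity.

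## Appendix A. Deferred proofs

### A.1. Proof of Lemma 3.4

By (2.3), $\|\tilde Z^t-\bar z^t\|\le\omega\mathcal R$ and $\|\tilde Z^t-z^*\|\le\mathcal R$. The extrapolation vanishes for $t=1$ and has a coefficient in $[0,1)$ afterwards. Hence
$$\|(\tilde X^{t-1},\hat Y^t)-(\bar x^{t-1},w^t)\|\le3\omega\mathcal R,\qquad\|(\tilde X^{t-1},\hat Y^t)-z^*\|\le3\mathcal R.$$
By Lemma 3.2, every value of $\operatorname{cor}$ in steps 1 and 2 is within $7\omega L\mathcal R$ of its exact counterpart. In particular, $\|V^t-V_\circ^t\|\le7\omega L\mathcal R$. Moreover,
$$G^{t-1}-G_\circ^{t-1}=G^0-G_\circ^0+\sum_{1\le j<t}\frac L{\theta_j}(\tilde X^j-\bar x^j).$$
Since $\theta_t\le\theta_j$ for $j<t$, we get $\|U^t-U_\circ^t\|\le(7+K)\omega L\mathcal R$.

The array $(R_x,R_y)$ of residuals from the local solves has norm at most $\omega L\|Z^t-Z^{t-1}\|\le2\omega L\mathcal R$. The rows of
$$A^t=U^t+\gamma C_\perp^++R_x,\qquad B^t=-V^t-\beta(Y^t-\hat Y^t)+R_y$$
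are residuals of the functions $F_{c,i}$. With $\gamma\le200L$ and $\beta\le8L$, we obtain
$$\|E_x^t\|\le(K+209)\,\omega L\mathcal R,\qquad\|E_y^t\|\le33\,\omega L\mathcal R.$$
The claim follows because $K\ge1000$. $\square$

### A.2. Proof of Lemma 3.9

Consider a composite problem with saddle point $z^\star$ whose smooth operator $\mathcal T=(\nabla_x,-\nabla_y)$ is $L'$-Lipschitz, with $L'$ of order $L$. A forward-backward step of length $1/L'$ from $z'$ gives a point $z\in\mathcal D$ with $\|z-z^\star\|\le2\|z'-z^\star\|$. It also gives the residual $L'(z'-z)+\mathcal T(z)-\mathcal T(z')$, whose norm is at most $6L'\|z'-z^\star\|$.

To solve the problem from $z^-$, it therefore suffices to reach $\|z'-z^\star\|\le c_2\omega\|z^--z^\star\|$ for a small universal $c_2$. Indeed, this also ensures $\|z-z^-\|\ge\frac12\|z^--z^\star\|$. If $\mathcal T$ is $L$-strongly monotone, forward-backward steps of length $L/L'^2$ contract by a universal factor, so $O(\ln(1/\omega))$ of them suffice.

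For the problem in the lemma, run Algorithm 1 with one agent and the function $\varphi$. Use smoothness constant $10L$, modulus $\mu'$, zero heterogeneity, $\gamma=200L$ and $\beta=10L$. These values lie in the range allowed by Theorem 3.5. A stage has $O(\sqrt{L/\mu'})$ subproblems. Each has an $O(L)$-Lipschitz and $L$-strongly monotone operator, so it costs $O(\ln(2\kappa))$ evaluations.

The weighted norm for this problem is within a factor $\sqrt{20\kappa}$ of the Euclidean norm. Thus $O(\ln(2\kappa))$ stages reach the required accuracy. Multiplying the three counts proves the lemma. $\square$

### A.3. Proof of Lemma 4.2

Put $\ell=c_0L$ and $b=\sqrt{\ell\mu}$. Except in Case III, there is no variable $\xi$ and $Q=\frac\lambda2(a-a')^2$, so property 3 holds with the coordinate vectors. Properties 1 and 2 can be read from the formulas. Property 4 follows from the stated values of $n$ and $\lambda$, because the chosen term of (1.2) is at least $\Gamma/3$.

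**Case I: $\delta=\delta_x$.** Use no dual variables. Take $n=1$, $q_0=0$, $q_1=\frac\nu2(a-a')^2$ and $\lambda=\nu$.

**Case II: $\delta=\delta_{xy}$ and $\nu\le b$.** Use the order $a,y,a'$, and take $n=1$ and
$$q_1=-\nu ya',\qquad q_0=bay-\frac{(b^2-b\nu)a^2+(\nu^2-b\nu)a'^2}{2\mu}.$$
Maximizing over $y$ gives $\lambda=b\nu/\mu=\nu\sqrt{\ell/\mu}\le\ell$.

**Case III: $\delta=\delta_{xy}$ and $\nu>b$.** Let $n=\lceil\nu/b\rceil$, and use the order $a,y_1,\xi_1,\dots,\xi_{n-1},y_n,a'$. With $\xi_0=a/\sqrt n$ and $\xi_n=a'/\sqrt n$, set
$$q_0=\nu\sum_{k=1}^ny_k\xi_{k-1},\qquad q_k=-\nu y_k\xi_k.$$
Then $Q=\frac{\nu^2}{2\mu}\sum_k(\xi_{k-1}-\xi_k)^2$. Give $e$ the interior entries $(1-k/n)/\sqrt n$, and give $e'$ the interior entries $k/n^{3/2}$. Along $e$, each difference $\xi_{k-1}-\xi_k$ changes at rate $n^{-3/2}$, and along $e'$ at rate $-n^{-3/2}$. So property 3 holds with
$$\lambda=\frac{\nu^2}{\mu n^2}\in[\ell/4,\ell],\qquad n\lambda\ge\frac\nu2\sqrt{\ell/\mu}.$$

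**Case IV: $\delta=\delta_y$.** If $\nu\ge2\mu$, let $n$ be the largest integer with $n(n+1)\le\nu/\mu$. Otherwise let $n=1$. Use the order $a,y_0,\dots,y_n,a'$, and set $q_k=-\frac\nu2(y_{k-1}-y_k)^2$.

Let $\mathcal L$ be the Laplacian of the path on $\{0,\dots,n\}$, and let $u=(u_0,\dots,u_n)$ be the first column of $(\mu I+\nu\mathcal L)^{-1}$. Summing rows gives $\mu\sum_lu_l=1$ and
$$\nu(u_{k-1}-u_k)=\mu\sum_{l\ge k}u_l,\qquad1\le k\le n.$$
Hence $u$ is positive and decreasing, and $u_0-u_n\le\frac{\mu n(n+1)}{2\nu}u_0$. If $\nu\ge2\mu$, then $u_n/u_0\ge\frac12$ and $n\ge\sqrt{\nu/(6\mu)}$. Otherwise $u_1/u_0=\nu/(\nu+\mu)\ge\nu/(3\mu)$. Set
$$\lambda=\ell\,\frac{u_n}{u_0},\qquad q_0=\sqrt{\ell/u_0}\,(ay_0-a'y_n)-\frac{\ell-\lambda}2(a^2+a'^2).$$
The first row of the linear system gives $u_0\ge1/(\mu+\nu)$, so the coefficients of $q_0$ are $O(\sqrt{c_0}L)$. By the symmetry of the path,
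$$Q=\frac\ell{2u_0}\big(u_0a^2-2u_naa'+u_0a'^2\big)-\frac{\ell-\lambda}2(a^2+a'^2)=\frac\lambda2(a-a')^2.\qquad\square$$

## Appendix B. D-GDMax can need $\Omega(\varepsilon^{-4})$ iterations

Take two agents, $W=J$, $g=0$, $L=2$ and $\mu=1$. The stepsizes prescribed in [1] are then $\eta_x=1/50$ and $\eta_\lambda=1/40$. Write $U=\frac{L\sqrt m}2(W-I)^\top\Lambda$. With exact local maximization, D-GDMax reads
$$y_i^t=\arg\max_y\{f_i(x_i^t,y)-h(y)-\langle u_i^t,y\rangle\},\qquad u_i^{t+1}=u_i^t+\tfrac1{40}(y_i^t-\bar y^t),$$
$$x_i^{t+1}=\bar x^t-\tfrac1{50}v_i^t,\qquad v_i^{t+1}=\bar v^t+\nabla_xf_i(z_i^{t+1})-\nabla_xf_i(z_i^t),$$
with $u_i^0=0$ and $v_i^0=\nabla_xf_i(z_i^0)$. We start from $x_i^0=0$.

**Proposition B.1.** For every $\varepsilon\in(0,1]$, there is an instance satisfying the assumptions of [1, Theorem 3.13] on which $\|\nabla p(\bar x^t)\|>\varepsilon$ for all $t\le40\varepsilon^{-4}$. It has $n_1=n_2=2$, a $\sqrt2$-Lipschitz regularizer $h$, and initial gap $P(0,0)-\min p<7$.

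*Proof.* Write $x=(a,b)$ and $y=(y',y'')$, and label the agents by $\pm$. Set $h(y)=\max\{0,|y'|-\varepsilon y''\}$ and
$$f_\pm(x,y)=\pm(a+1+\varepsilon^2)y'+b(y''-\varepsilon)-\tfrac12\|y\|^2+\vartheta(a),$$
where $\vartheta(a)=-\frac94\varepsilon^2a+\frac12\max\{a-\varepsilon^{-2},0\}^2$. These functions are 2-smooth and 1-strongly concave in $y$.

Let $a_t=t\varepsilon^2/40$. We claim that, as long as $a_t\le\varepsilon^{-2}$,
$$x_\pm^t=(a_t,0),\qquad u_\pm^t=\pm(a_t,0),\qquad y_\pm^t=(\pm\varepsilon^2,\varepsilon),\qquad v_\pm^t=(-\tfrac54\varepsilon^2,0).$$
The first two identities hold at $t=0$. Suppose that they hold at time $t$. The smooth part of the local maximization then has gradient $(\pm1,-\varepsilon)$ at $(\pm\varepsilon^2,\varepsilon)$. This is a subgradient of $h$ there, which proves the third identity. Both primal gradients then equal $(-\frac54\varepsilon^2,0)$, as they did at earlier times, which proves the fourth. The updates now give the first two identities at time $t+1$. In particular $V_\perp^0=0$, as [1] permits.

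At $x=(a_t,0)$ the true maximizer is $y(x)=0$. Hence $\nabla p(x)=(-\frac94\varepsilon^2,-\varepsilon)$, whose norm exceeds $\varepsilon$.

Finally, testing with $y=(0,\varepsilon)$ gives $p(a,b)\ge\vartheta(a)-\varepsilon^2/2$, with equality at $b=\varepsilon$. So the minimum is attained and equals $-\frac94-\frac{81}{32}\varepsilon^4-\frac12\varepsilon^2$. Since $P(0,0)=\frac12(\varepsilon^2+\varepsilon^4)$, the initial gap is below 7. $\square$
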